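# The Cost of Shape in Forecasting Distributions with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the sequential combination of $N$ log-concave density forecasts on a convex body in $\mathbb R^S$ when the combination has to retain their shape. The loss is logarithmic, the data are arbitrary, and the experts' log-densities differ by at most $B$. If the combination must be log-concave, the minimax regret over $T$ trials has order $T^{1/3}$, whereas logarithmic pools incur order $T^{1/2}$. When first $T$ and then $N$ tend to infinity, the minimax regret is asymptotic to $\frac34(SB^2T\ln^2N/2)^{1/3}$. For $B\le1$, we also find the minimax regret against shifting experts, up to absolute constants. If the combination only has to be unimodal, the regret is at most $(S+2+(S+3)B/2)\ln N$ for every $T$. No deterministic algorithm can reduce this factor below $S+2$ for large $N$.

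**Keywords:** Expert, Forecast Combination, Log-concavity, Minimax Regret, Opinion Pool, Shifting, Unimodality.

**JEL:** C53, C14.

## 1 Introduction

This paper studies how much accuracy is lost when a combination of density forecasts is required to have the same shape as its components.

The question comes from Sancetta (2005). His worst case bounds apply to any prediction function that satisfies a certain inequality, his Condition 1. The linear pool satisfies it, and so loses at most $\ln N$ more than the best of $N$ experts. In his Section 3.0.2, Sancetta observes that this pool tends to have several modes, and that more attractive rules, such as the logarithmic pool, may fail the condition. It is then natural to ask whether some other rule has both the bounds and the shape.

We answer this for log-concave experts with bounded likelihood ratios. Unimodality is compatible with the bounds: it multiplies the regret by a constant, which tends to $S+2$ as the likelihood ratios tend to one. Log-concavity is not compatible with them. Any log-concave combination can be forced to incur regret of order $T^{1/3}$, even with two experts on an interval. We give a prediction function that attains this order in every dimension, and whose leading constant is optimal when the number of experts is large. A different weight update gives the optimal order against shifting experts when $B\le1$.

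To our knowledge, the best earlier guarantee for a rule that preserves either shape is $B\sqrt{(T/2)\ln N}$. It follows from applying exponential weights to the logarithmic pool (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). That pool is reviewed by Genest and Zidek (1986) and Carvalho et al. (2023). Neyman and Roughgarden (2023) learn its best weights with regret $O(\sqrt T\ln T)$, for calibrated experts and finitely many outcomes. Hore et al. (2026) aggregate monotone densities. Their class is closed under mixing, so the present difficulty does not arise.

It is known that forecasting from within a model can be costly (e.g. Grünwald and Kotłowski, 2010, for exponential families). The closest result is due to Hazan et al. (2014). For logistic regression, over horizons at most exponential in the radius of the parameter set, they find regret of order $T^{1/3}$ with one parameter and $T^{1/2}$ with two or more. Our lower bound shares with theirs the use of a rare outcome at which the loss is almost linear. Here the forecaster chooses from an infinite dimensional class, and the exponent remains $1/3$ for every fixed $S$.

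Several devices are borrowed. Dominating a power mean of the experts by an admissible forecast is the method of Vovk (1990, 1998). Piecewise affine majorants and projections on the log-concave class are standard in density estimation (Cule et al., 2010, Dümbgen et al., 2011). Lower bounds from random experts go back at least to Cesa-Bianchi et al. (1997). The main new step is a sharp bound on the integral of the least log-concave majorant of a power mean.

Section 2 sets up the problem. Section 3 gives the algorithms and the matching lower bounds for log-concave forecasts. Section 4 deals with unimodal forecasts, and Section 5 discusses limitations. Proofs are in the Appendix.

### 1.1 Notation

The set $\mathcal X\subset\mathbb R^S$ is compact and convex, with nonempty interior. A density is a nonnegative function, defined at every point of $\mathcal X$, whose Lebesgue integral is one. A function is unimodal if its upper level sets are convex. For a continuous $g$ on $\mathcal X$, $\hat g$ is its least concave majorant and $\check g$ is its least unimodal majorant. The oscillation of $g$ is $\max g-\min g$.

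We write $\mu_N(n)$ for the expected maximum of $N$ independent sums of $n$ independent fair signs, and $g_N$ for the expected maximum of $N$ independent standard normal variables. It is standard that $\mu_N(n)/\sqrt n\to g_N$ as $n\to\infty$, and that $g_N^2/(2\ln N)\to1$ as $N\to\infty$.

## 2 Background

There is a set $\mathcal E$ of $N\ge2$ experts. At trial $t=1,\dots,T$, expert $e$ announces a density $p_{e,t}=\exp\{f_{e,t}\}$. Having seen these, the forecaster announces a density $q_t$. Nature then chooses $x_t\in\mathcal X$, and the forecaster loses $-\ln q_t(x_t)$. We omit $t$ when discussing a single trial.

**Condition 1** *The functions $f_{e,t}:\mathcal X\to\mathbb R$ are continuous and concave, and $|f_{e,t}(x)-f_{e',t}(x)|\le B$ for all $e,e',t,x$.*

**Remark 2** *The condition bounds differences between losses. An outcome may still be arbitrarily unlikely under all the experts. Some bound is needed, since two experts concentrated at opposite ends of an interval force an arbitrarily large regret on a unimodal forecaster in one trial.*

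**Notation 3** *For $0\le K<T$, the regret with $K$ shifts is*
$$\max_{e_1,\dots,e_T}\ \sum_{t=1}^T\left[f_{e_t,t}(x_t)-\ln q_t(x_t)\right],$$
*where the maximum is over sequences of experts that change at most $K$ times. We take its supremum over all outcomes and all experts satisfying Condition 1, and then the infimum over deterministic algorithms, which may know $T$, $K$ and $B$. The result is denoted by $V^{\rm lc}_{T,K}$ if the forecasts must be log-concave, and by $V^{\rm uni}_{T,K}$ if they must be unimodal. The index $K$ is dropped when it is zero.*

Given probability weights $(w_e)_{e\in\mathcal E}$ and $\eta>0$, define
$$h:=\frac1\eta\ln\sum_{e}w_e\exp\{\eta f_e\}.\tag{1}$$
We look for forecasts such that
$$-\ln q(x)\le-h(x)+\delta\qquad\text{for all }x\in\mathcal X.\tag{2}$$
For $\delta=0$, this is Sancetta's condition with $c=1/\eta$. His Theorems 9 and 12 use the forecast only through that condition, so under (2) they hold with an additional term $T\delta$.

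In particular, take $w_{e,t}\propto\exp\{\eta\sum_{s<t}f_{e,s}(x_s)\}$. Then $\sum_th_t(x_t)$ telescopes to $\eta^{-1}\ln\left(N^{-1}\sum_e\exp\{\eta\sum_tf_{e,t}(x_t)\}\right)$. Hence the regret without shifts is at most
$$\eta^{-1}\ln N+T\delta.\tag{3}$$

**Example 4** *The linear pool $\sum_ew_ep_e$ satisfies (2) with $\eta=1$ and $\delta=0$. It need not be unimodal.*

**Example 5** *The logarithmic pool $q\propto\exp\{\sum_ew_ef_e\}$ is log-concave. By the inequalities of Hölder and Hoeffding, it satisfies (2) with $\delta=\eta B^2/8$, which leads to regret $B\sqrt{(T/2)\ln N}$. Better weights do not change this order. Even if they are chosen after the experts have spoken, the worst case regret is at least $(B/2)\mu_N(T)$ (see Section A.4).*

## 3 The Algorithm

The forecast we propose is the least log-concave majorant of the power mean $\exp\{h\}$, scaled to integrate to one. Start from $w_{e,1}=1/N$. For $t=1,\dots,T$,

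1. compute $h_t$ from (1), and set $\delta_t:=\ln\int_{\mathcal X}\exp\{\hat h_t\}$;
2. forecast $q_t:=\exp\{\hat h_t-\delta_t\}$;
3. observe $x_t$, and set $w_{e,t+1}\propto w_{e,t}\exp\{\eta f_{e,t}(x_t)\}$.

Since $\hat h_t\ge h_t$, (2) holds with $\delta=\delta_t$. It remains to control the mass added by the majorant.

### 3.1 Properties of the Algorithm

**Theorem 6** *Under Condition 1, let $h$ be as in (1) and let $\delta=\ln\int_{\mathcal X}\exp\{\hat h\}$.*

*(i) There are $\eta_0>0$ and $C<\infty$, depending only on $S$ and $B$, such that*
$$\delta\le\frac{SB^2\eta^2}{32}+C\eta^3\qquad\text{for }\eta\le\eta_0.$$

*(ii) If every $f_e$ has oscillation at most $R$, and $1/\eta\ge(2+B)(4S+2R+5)$, then $\delta\le0$.*

**Example 7** *On $[0,1]$, take two equally weighted truncated exponential densities with rates $L\pm b$. Fix $b$, and let $\eta\to0$ with $L$ of order $1/\eta$. Here $h$ is convex, so $\hat h$ is its chord. We have*
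$$h(0)=\ln L-\frac{b^2}{2L^2}+O(\eta^3),\qquad h(0)-h(1)=L-\frac{\eta b^2}{2}+O(\eta^2).$$
*Therefore*
$$\delta=\frac{\eta b^2}{2L}-\frac{b^2}{2L^2}+O(\eta^3).$$
*The first term arises because a log-concave forecast cannot raise its tail without also raising its body. The worst rate is $L=2/\eta$. It gives $\delta\sim(2b)^2\eta^2/32$, and the two log-densities differ by at most $2b+o(1)$.*

The next result shows that this effect cannot be avoided by any algorithm.

**Theorem 8** *For every $B>0$ there is a constant $C$, depending only on $S$ and $B$, such that for all $T$ and $N$,*
$$V^{\rm lc}_T\le\frac34\left(\frac{SB^2T\ln^2N}{2}\right)^{1/3}+C\ln N.$$
*Conversely, for every $N\ge2$,*
$$\liminf_{T\to\infty}\ T^{-1/3}V_T^{\rm lc}\ge\frac38\left(SB^2g_N^4\right)^{1/3}.$$
*The ratio of the two coefficients of $T^{1/3}$ tends to one as $N\to\infty$.*

**Remark 9** *By (3), there is no $\eta>0$ for which a log-concave prediction function satisfies Sancetta's condition with $c=1/\eta$ throughout the class in Condition 1. Likewise, no log-concave prediction function can improve the constant $1/32$ in Theorem 6.*

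*The experts in the lower bound have oscillation of order $T^{1/3}$, and nature occasionally picks an outcome far in their common tail. Large oscillation is necessary: by Theorem 6(ii), oscillation at most $R$ allows regret $(2+B)(4S+2R+5)\ln N$.*

### 3.2 Shifting Experts

The forecast above can be used with the Fixed Share update of Herbster and Warmuth (1998), but the resulting bound contains $\ln(T/K)$. We remove this term by using a polynomial potential (cf. Cesa-Bianchi and Lugosi, 2003) whose argument is kept in a bounded set (cf. Herbster and Warmuth, 2001).

Set $r:=3+\ln N$, $Y:=r/\eta$ and $y_{e,1}:=YN^{-1/r}$. For $t=1,\dots,T$,

1. define $h_t(x)$, for each $x$, as the solution of
$$\sum_e\left(y_{e,t}+f_{e,t}(x)-h_t(x)\right)_+^r=Y^r;\tag{4}$$
2. forecast $q_t\propto\exp\{\hat h_t\}$;
3. observe $x_t$, and set $y_{e,t+1}:=\left(y_{e,t}+f_{e,t}(x_t)-h_t(x_t)\right)_+$.

**Theorem 10** *Suppose $0<B\le1$. Let $H:=(K+1)\ln N$ and*
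$$\Psi:=\min\left\{BT,\ B\sqrt{TH},\ \left(SB^2TH^2\right)^{1/3}\right\}.$$
*There are absolute constants $c,C>0$ such that $c\Psi\le V^{\rm lc}_{T,K}\le C\Psi$ for all $S$, $\mathcal X$, $N$ and $0\le K<T$.*

**Remark 11** *The third term is smaller than the second exactly when $S<B\sqrt{T/H}$. In higher dimensions, and for $T\ge H$, the square root rate is optimal among all log-concave forecasts.*

## 4 Unimodal Forecasts

Return to the first algorithm, but forecast $q_t\propto\exp\{\check h_t\}$. On an interval, this amounts to filling the valleys of the power mean.

**Theorem 12** *Under Condition 1, let $h$ be as in (1), with*
$$1/\eta=S+2+(S+3)B/2.$$
*Then $\int_{\mathcal X}\exp\{\check h\}\le1$. Hence (2) holds with $\delta=0$, and*
$$\sup_TV^{\rm uni}_T\le\left(S+2+\frac{(S+3)B}{2}\right)\ln N.$$
*Conversely, for every $B>0$,*
$$\liminf_{N\to\infty}\frac{\sup_TV^{\rm uni}_T}{\ln N}\ge S+2.$$

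**Remark 13** *Sancetta's bounds for share updates therefore apply to this unimodal forecast. On an interval, the best value of $c=1/\eta$ among unimodal prediction functions lies between $3$ and $3+2B$. For the linear pool it is $1$.*

The experts have to be log-concave for this result. Unimodality alone is not enough.

**Example 14** *On $[0,1]$, let $f_1(x)=B(1-x/\epsilon)_+-c_\epsilon$ and $f_2(x)=f_1(1-x)$, where the normalising constant $c_\epsilon$ tends to zero with $\epsilon$. Both experts are unimodal and $|f_1-f_2|\le B$. A unimodal density is at most one at some endpoint, and nature can always choose that endpoint. One endpoint is chosen at least $T/2$ times, so the regret is at least $T(B/2-c_\epsilon)$.*

## 5 Final Remarks

The lower bounds in Theorems 8 and 10 use experts and outcomes drawn independently of the forecasts. Hence they also hold for the expected regret of randomised algorithms. In Theorem 12 and Example 14, nature reacts to the forecast, and we make no claim about randomisation.

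Condition 1 covers Gaussian forecasts truncated to a known range, with parameters in a compact set. It excludes distinct Gaussian forecasts on the whole line.

When $S=1$ and the log-densities are piecewise affine, the function $h$ in (1) is convex between consecutive knots. In that case $\hat h$ is obtained from one planar convex hull. We have not studied computation in higher dimensions. The exact constant in Theorem 8 for fixed $N$, and in Theorem 12 for fixed $B$, remain open.

## A Proofs

Define $\phi(z):=\exp\{z\}-1-z$. We use the elementary inequalities
$$\phi(z)\ge\frac{z^2}{2+|z|},\qquad\phi(z)\ge\frac{z^2}2-\frac{|z|^3}6,\qquad\phi(z)\le\frac{z^2}{2-|z|},\tag{5}$$
the last for $|z|<2$.

Write $d_e:=f_e-h$. When $h$ is given by (1), $|d_e|\le B$ and $\sum_ew_e(\eta d_e+\phi(\eta d_e))=0$. Hence, if $\eta B\le1$,
$$\sum_ew_e\left(d_e+\rho d_e^2\right)\ge0\ \text{ on }\mathcal X,\qquad\text{where }\rho:=\frac{\eta}{2-\eta B}\le\eta.\tag{6}$$

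### A.1 Theorem 6

Four lemmata are needed. The first two reduce the problem to a simplex.

**Lemma 15** *Let $g$ be continuous on $\mathcal X$. There are increasing polytopes $P_k\subset\mathcal X$ that cover the interior of $\mathcal X$, and functions $g_k$ on $P_k$ that increase to $\hat g$ on that interior. Each $P_k$ is a finite union of $S$-dimensional simplices with disjoint interiors. On each simplex, $g_k$ is affine and agrees with $g$ at the vertices.*

**Proof.** Take increasing finite sets $A_k$ of interior points, with dense union, such that $A_1$ affinely spans $\mathbb R^S$. Let $P_k$ be the convex hull of $A_k$. Let $g_k$ be the least concave function on $P_k$ that dominates $g$ on $A_k$. Its graph is the upper boundary of the convex hull of $\{(y,g(y)):y\in A_k\}$. Triangulating each upper facet by its own vertices, and projecting, gives the simplices.

Every interior point lies in some $P_k$, and $g_k\le g_{k+1}\le\hat g$. The limit $g_\infty$ is finite and concave on the interior, so it is continuous there. It dominates $g$ on a dense set, hence on the whole interior.

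Suppose an interior point $x$ is a convex combination $\sum_i\lambda_iy_i$ of points of $\mathcal X$. For $0<s<1$, the points $(1-s)y_i+sx$ are interior and have the same barycentre. Therefore $g_\infty(x)\ge\sum_i\lambda_ig((1-s)y_i+sx)$. Let $s\to0$ and take the supremum over such combinations to get $g_\infty(x)\ge\hat g(x)$. ■

For $a\in\mathbb R^{S+1}$, let $\mathbb E_a$ denote expectation when $\lambda=(\lambda_0,\dots,\lambda_S)$ has density proportional to $\exp\{\langle a,\lambda\rangle\}$ on the set of probability vectors.

**Lemma 16** *Let $h$ be continuous, let $(w_e)$ be probability weights and let $\tau>0$. Suppose that for all points $v_0,\dots,v_S\in\mathcal X$, with $a_i=h(v_i)$,*
$$\sum_ew_e\,\mathbb E_a\exp\Big\{\sum_i\lambda_id_e(v_i)\Big\}\ge\tau.\tag{7}$$
*Then $\int_{\mathcal X}\exp\{\hat h\}\le1/\tau$.*

**Proof.** Apply Lemma 15 with $g=h$, and let $F$ be a simplex of $P_k$ with vertices $v_i$. At the point $x=\sum_i\lambda_iv_i$, concavity gives $f_e(x)\ge g_k(x)+\sum_i\lambda_id_e(v_i)$, where $g_k(x)=\langle a,\lambda\rangle$. By (7),
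$$\sum_ew_e\int_Fp_e\ge\tau\int_F\exp\{g_k\}.$$
Sum over $F$ and use monotone convergence. ■

In the next two lemmata, $a,d\in\mathbb R^{S+1}$ are fixed, $\mathbb E=\mathbb E_a$, and
$$Z:=\langle d,\lambda\rangle,\qquad\sigma^2:=\mathbb EZ^2,\qquad m_i:=\mathbb E\lambda_i,\qquad Q:=\sum_im_id_i^2.$$
The following inequality is the key step. It is of Cramér–Rao type, and its form does not depend on $a$.

**Lemma 17** *We have*
$$Q^2\le\sigma^2\Big(\sigma^2+\mathbb E\sum_{i=0}^S(d_i-Z)^2\Big).\tag{8}$$
*Moreover, if $\max_ia_i-\min_ia_i\le R$, then $m_i\ge1/(S+1+R)$ for every $i$.*

**Proof.** Let $\mathcal D$ be differentiation along the vector field with components $\lambda_i(d_i-Z)$. The components sum to zero, and the $i$th vanishes on the facet $\lambda_i=0$. Hence there is no flux through the boundary of the simplex. In the coordinates $\lambda_1,\dots,\lambda_S$, the divergence is
$$\sum_{i=1}^S\left[(d_i-Z)-\lambda_i(d_i-d_0)\right]=\sum_{i=0}^S(d_i-Z).$$
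By the divergence theorem, for any polynomial $G$,
$$\mathbb E\,\mathcal DG=-\mathbb E[GU_d],\qquad U_d:=\sum_{i=0}^S(1+a_i\lambda_i)(d_i-Z).\tag{9}$$
Taking $G=1$ shows that $\mathbb EU_d=0$ for every vector $d$.

Let $d^2:=(d_i^2)_i$ and $J:=\mathcal DZ=\langle d^2,\lambda\rangle-Z^2$. Taking $G=Z$ gives $\mathbb E[ZU_d]=-\mathbb EJ$. Since
$$(d_i-Z)^2-J=\left(d_i^2-\langle d^2,\lambda\rangle\right)-2Z(d_i-Z),$$
we also have
$$\begin{aligned}\mathcal DU_d&=\sum_i(1+a_i\lambda_i)\left[(d_i-Z)^2-J\right]-\sum_i(d_i-Z)^2\\&=U_{d^2}-2ZU_d-\sum_i(d_i-Z)^2.\end{aligned}$$
Taking $G=U_d$ in (9) now gives $\mathbb EU_d^2=\mathbb E\sum_i(d_i-Z)^2-2\mathbb EJ$. Therefore
$$\mathbb E[Z(Z-U_d)]=\sigma^2+\mathbb EJ=Q,\qquad\mathbb E(Z-U_d)^2=\sigma^2+\mathbb E\sum_i(d_i-Z)^2,$$
and (8) is the Cauchy–Schwarz inequality.

Finally, when $d$ is the $i$th unit vector, the identity $\mathbb EU_d=0$ reads $1=\mathbb E[\lambda_i(S+1+\langle a,\lambda\rangle-a_i)]$. The right side is at most $(S+1+R)m_i$. ■

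**Lemma 18** *Suppose $|d_i|\le B$ for all $i$, and $\rho>0$. Let $\Gamma:=\rho Q-\mathbb E\phi(Z)$, so that*
$$\mathbb E\exp\{Z\}=1+\sum_im_i\left(d_i+\rho d_i^2\right)-\Gamma.\tag{10}$$

*(a) $\Gamma\le\frac94(2+B)SB^2\rho^2$.*

*(b) If $\rho\le1$ and $m_j=\max_im_i$, then $\Gamma\le\frac12\rho^2\sum_{i\ne j}d_i^2+C\rho^3$, where $C$ depends only on $S$ and $B$.*

*(c) If $\max_ia_i-\min_ia_i\le R$ and $1/\rho\ge(2+B)(4S+2R+5)$, then $\Gamma\le0$.*

**Proof.** Since $|Z|\le B$, (8) gives $Q\le\sigma B\sqrt{4S+5}\le3\sigma B\sqrt S$. By (5),
$$\Gamma\le\rho Q-\frac{\sigma^2}{2+B}\le3\rho\sigma B\sqrt S-\frac{\sigma^2}{2+B}.\tag{11}$$
Maximising over $\sigma$ proves (a).

For (b), implicit constants depend only on $S$ and $B$. By (11), we may assume $\sigma\le3(2+B)B\sqrt S\rho$, as otherwise $\Gamma\le0$. Then $d_j^2\le(S+1)Q=O(\rho)$, so the bracket in (8) equals $\sum_{i\ne j}d_i^2+O(\rho)$. Maximising over $\sigma$ again,
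$$\rho Q-\frac{\sigma^2}2\le\frac{\rho^2}2\Big(\sum_{i\ne j}d_i^2+O(\rho)\Big).$$
Borell's lemma states that a linear function $Z$ of a log-concave random vector satisfies $\mathbb E|Z|^3\le C_0(\mathbb EZ^2)^{3/2}$, with $C_0$ absolute (Brazitikos et al., 2014, Theorem 2.4.6). By (5), $\mathbb E\phi(Z)\ge\sigma^2/2-O(\rho^3)$, and (b) follows.

For (c), Jensen's inequality gives $\sigma^2\le Q$, and Lemma 17 gives $\sum_id_i^2\le(S+1+R)Q$. The bracket in (8) is thus at most
$$(2S+3)\sigma^2+2\sum_id_i^2\le(4S+2R+5)Q.$$
Hence $Q\le(4S+2R+5)\sigma^2$. Insert this in the first inequality of (11). ■

**Proof of Theorem 6.** Fix points $v_i$ as in Lemma 16. Apply (10) to each vector $(d_e(v_i))_i$, with $\rho$ as in (6), and write $\Gamma_e$ for the corresponding $\Gamma$. The numbers $m_i$ and the index $j$ do not depend on $e$. By (6), the left side of (7) is at least $1-\sum_ew_e\Gamma_e$.

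For (i), consider the values $d_e(x)$ at a fixed $x$, under the weights $w_e$. They lie in an interval of length $B$, so their variance is at most $B^2/4$. Their mean lies in $[-\rho B^2,0]$, by (6) and Jensen's inequality. Hence $\sum_ew_ed_e^2\le B^2/4+\rho^2B^4$. Since $\rho=\eta/2+O(\eta^2)$, Lemma 18(b) gives
$$\sum_ew_e\Gamma_e\le\frac{SB^2\eta^2}{32}+O(\eta^3).$$
Lemma 16 then gives the result for small $\eta$.

For (ii), $h$ also has oscillation at most $R$. By Lemma 18(c), every $\Gamma_e\le0$, so Lemma 16 applies with $\tau=1$. ■

### A.2 Upper Bounds in Theorems 8 and 10

**Lemma 19** *Suppose $B\le1$, $\eta B\le1/6$, $y_e\ge0$ and $\sum_ey_e^r=Y^r$. Then (4) defines a continuous function $h$, and*
$$\delta:=\ln\int_{\mathcal X}\exp\{\hat h\}\le600B^2\min\{\eta,S\eta^2\}.$$

**Proof.** As a function of $h(x)$, the left side of (4) is continuous, and strictly decreasing while positive. It is at least $Y^r$ at $\min_ef_e(x)$ and at most $Y^r$ at $\max_ef_e(x)$. Hence there is a unique solution, and $|d_e|\le B$. The solution is monotone in $(f_e(x))_e$ and commutes with adding a constant. It is therefore Lipschitz in this vector, and continuous in $x$.

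Put $z_e:=y_e/Y$ and $\epsilon:=\eta B$. Then
$$\sum_e(z_e+\eta d_e/r)_+^r=\sum_ez_e^r=1,\qquad N\epsilon^r\le\epsilon^3.$$
Let $A:=\{e:z_e\ge\epsilon\}$. For $e\in A$ we have $|\eta d_e/z_e|\le1$, so (5) gives
$$(z_e+\eta d_e/r)^r\le z_e^r\exp\{\eta d_e/z_e\}\le z_e^r+\eta z_e^{r-1}d_e+\eta^2z_e^{r-2}d_e^2.$$
For $e\notin A$, we have $(z_e+\eta d_e/r)_+^r\le\epsilon^r(1+1/r)^r\le3\epsilon^r$. Moreover,
$$M:=\sum_{e\in A}z_e^{r-1}\ge\sum_{e\in A}z_e^r\ge1-\epsilon^3\ge3/4.$$

For $e\in A$, define $w_e:=z_e^{r-1}/M$ and $\rho_e:=\eta/z_e$, and give the other experts zero weight. Summing the bounds above and dividing by $\eta M$,
$$\sum_{e\in A}w_e\left(d_e+\rho_ed_e^2\right)\ge-4\eta^2B^3.\tag{12}$$
By Hölder's inequality,
$$\sum_{e\in A}w_e\rho_e^2=\frac{\eta^2}M\sum_{e\in A}z_e^{r-3}\le\frac43N^{3/r}\eta^2\le27\eta^2.\tag{13}$$

These inequalities give two bounds on $\delta$. First,
$$h-\sum_ew_ef_e\le\sqrt{27}\,\eta B^2+4\eta^2B^3\le6\eta B^2.$$
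The function $\sum_ew_ef_e$ is concave, and its exponential has integral at most one. Hence $\delta\le6\eta B^2$, which proves the lemma when $S\eta>1/100$.

Second, apply (10) and Lemma 18(a) to each $e\in A$, with $\rho=\rho_e$. By (12) and (13), inequality (7) holds with $\tau=1-200SB^2\eta^2$. If $S\eta\le1/100$, then $\tau\ge2/3$, and Lemma 16 gives $\delta\le400SB^2\eta^2$. ■

**Proof of the upper bound in Theorem 8.** Let $\eta:=(16\ln N/(SB^2T))^{1/3}$. If $\eta\le\eta_0$, then (3) and Theorem 6(i) bound the regret by
$$\frac{3\ln N}{2\eta}+\frac{16C\ln N}{SB^2},$$
which has the stated form. Otherwise $T\le16\ln N/(SB^2\eta_0^3)$. It is then enough to copy any one expert, since this has regret at most $BT$. ■

**Proof of the upper bound in Theorem 10.** Let $H':=(K+1)r$, so that $H\le H'\le6H$. If $T<H'$, copying one expert has regret at most $BT$, which is bounded by an absolute multiple of $\Psi$.

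If $T\ge H'$, run the algorithm of Section 3.2 with
$$\eta:=\frac16\max\left\{\left(\frac{H'}{B^2T}\right)^{1/2},\left(\frac{H'}{SB^2T}\right)^{1/3}\right\}.$$
Then $\eta B\le1/6$. By (4), $\sum_ey_{e,t}^r=Y^r$ at all times, so $0\le y_{e,t}\le Y$. We also have $f_{e,t}(x_t)-h_t(x_t)\le y_{e,t+1}-y_{e,t}$. The sum of these differences over any segment of trials is therefore at most $Y$.

By Lemma 19, the regret is at most
$$\frac{H'}\eta+600TB^2\min\{\eta,S\eta^2\}\le\frac{601H'}{\eta}.$$
Finally, $H'/\eta=6\min\{B\sqrt{TH'},(SB^2TH'^2)^{1/3}\}$, and $B\sqrt{TH'}\le BT$. ■

### A.3 Lower Bounds in Theorems 8 and 10

The problem is invariant under affine changes of coordinates. We may thus assume that $\mathcal X$ contains
$$\Delta:=\Big\{x:x_i\ge0,\ \sum_ix_i\le1\Big\},$$
whose vertices are $v_0=0$ and the unit vectors $v_1,\dots,v_S$.

**Lemma 20** *Consider finitely many affine log-densities on $\Delta$, any two of which differ by at most $B'<B$. For each $\epsilon>0$, there are log-densities on $\mathcal X$ that satisfy Condition 1 and are within $\epsilon$ of the given ones on $\Delta$.*

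**Proof.** Replace each $f$ by $x\mapsto\max_{y\in\Delta}\{f(y)-M|x-y|\}$. These functions are concave and continuous, and any two differ by at most $B'$. For large $M$ they agree with the original functions on $\Delta$. As $M\to\infty$, the integrals of their exponentials over $\mathcal X$ tend to one. Normalise them. ■

It is therefore enough to prove lower bounds on $\Delta$, against forecasts whose integral over $\Delta$ is at most one.

**Lemma 21** *If $M$ is binomial with mean $\nu>0$, then $\mathbb E\mu_N(M)\ge c\min\{\nu,\sqrt{\nu\ln N}\}$ for an absolute $c>0$.*

**Proof.** Let $k:=\lfloor\log_2N\rfloor$, $n\ge1$ and $j:=\min\{n,k\}$. Split $n$ signs into $j$ blocks, each of length at least $n/(2j)$. Call a sequence of signs good if all its block sums are positive, deciding zero sums by independent fair coins. This event has probability $2^{-j}\ge1/N$.

The expected absolute sum of $l$ signs is at least $\sqrt{l/3}$. Hence a good sequence has conditional expected sum $A\ge\sqrt{nj/6}$. As the unconditional mean is zero and $2^{-j}\le1/2$, a sequence that is not good has conditional expected sum at least $-A$.

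Among $N$ independent sequences, select the first good one, or the first one if none is good. This gives
$$\mu_N(n)\ge(1-2\exp\{-1\})A\ge\frac{\sqrt{nj}}{10}\ge\frac{n}{10\sqrt{1+n/k}}.$$
The size-biased version of $M$ has mean at most $1+\nu$. By Jensen's inequality,
$$\mathbb E\mu_N(M)\ge\frac{\nu}{10\sqrt{1+(1+\nu)/k}},$$
and the result follows because $k\ge\max\{1,(\ln N)/2\}$. ■

We now define nature's strategy. Fix $L\ge4S$ and $0<b\le L/2$. Let $p_0(x)\propto\exp\{-L\sum_ix_i\}$ on $\Delta$, and write $\mathbb E_0$ for expectation under $p_0$. For $\xi\in[-1,1]^S$, define
$$f_\xi(x):=\ln p_0(x)+b\langle\xi,x\rangle-\kappa(\xi),\qquad\kappa(\xi):=\ln\mathbb E_0\exp\{b\langle\xi,x\rangle\}.$$
Any two of these log-densities differ by at most
$$2b+2\max_\xi|\kappa(\xi)|\le4b.\tag{14}$$

At trial $t$, expert $e$ announces $f_{\xi_{e,t}}$, where the $\xi_{e,t}$ are independent and uniform on $\{-1,1\}^S$. The outcomes are independent of each other and of the experts. Each equals $v_i$ with probability $m_i$, the $\mathbb E_0$-mean of the $i$th barycentric coordinate. For $\xi$ uniform on $\{-1,1\}^S$, put
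$$\alpha:=\mathbb E\kappa(\xi),\qquad\beta:=\mathbb E[\xi_1\kappa(\xi)],\qquad\pi:=1-m_0.$$

**Lemma 22** *Against this strategy, every log-concave forecaster has expected regret at least*
$$(b-\beta)\,\mathbb E\mu_N(M)-T\alpha,\tag{15}$$
*where $M$ is binomial with parameters $T$ and $\pi$. Moreover,*
$$\beta\le\frac{2b}L,\qquad\frac SL\left(1-\frac{S+1}L\right)\le\pi\le\frac SL,$$
*and $\alpha\le2Sb^2/L^2$ if $b\le1$. As $L\to\infty$ with $S$ and $b$ fixed, $\max_\xi|\kappa(\xi)|\to0$ and $\alpha\sim Sb^2/(2L^2)$.*

**Proof.** We start with the estimates. Under $\exp\{f_\xi\}$, and given the other coordinates, $x_i$ is a truncated exponential variable with rate $L-b\xi_i\ge L/2$. Hence $\partial\kappa/\partial\xi_1\le2b/L$, which bounds $\beta$.

The same observation at $\xi=0$ gives $\mathbb E_0x_i\le1/L$ and $\mathbb E_0x_i^2\le2/L^2$. In particular, $\pi=\mathbb E_0\sum_ix_i\le S/L$. If $G$ is a gamma variable with shape $S$ and rate $L$, then
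$$\pi=\mathbb E[G\mid G\le1]\ge\mathbb EG-\mathbb EG^2,$$
which is the lower bound on $\pi$. For $b\le1$,
$$\alpha\le\ln\mathbb E_0\prod_i\cosh(bx_i)\le\mathbb E_0\exp\{b^2|x|^2/2\}-1\le b^2\mathbb E_0|x|^2\le\frac{2Sb^2}{L^2}.$$
For fixed $S$, a sum of $S$ exponential variables with rates at least $L/2$ exceeds one with probability $O(L^{-3})$. Replacing integrals over $\Delta$ by integrals over the positive orthant therefore gives
$$\kappa(\xi)=-\sum_i\ln(1-b\xi_i/L)+O(L^{-3}).$$
This proves the two asymptotic claims.

We turn to (15). Let $q$ be log-concave with $\int_\Delta q\le1$. By concavity of $\ln q$, Jensen's inequality, and the fact that $\ln p_0$ is affine,
$$\sum_im_i\ln q(v_i)\le\mathbb E_0\ln q\le\mathbb E_0\ln p_0=\sum_im_i\ln p_0(v_i).\tag{16}$$
Thus no forecast does better than $p_0$ in expectation. Write $s_{e,t}:=\langle\xi_{e,t},x_t\rangle$. The expected regret is at least
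$$\mathbb E\max_e\sum_t\left[bs_{e,t}-\kappa(\xi_{e,t})\right].$$

Condition on all the outcomes and all the $s_{e,t}$. This reveals nothing about $\xi_{e,t}$ if $x_t=v_0$, and only its $i$th coordinate if $x_t=v_i$ with $i\ge1$. Since $\kappa$ is symmetric in its arguments, the conditional mean of $\kappa(\xi_{e,t})$ is $\alpha+\beta s_{e,t}$. By the conditional Jensen inequality and $b>\beta$, the last display is at least
$$(b-\beta)\,\mathbb E\max_e\sum_ts_{e,t}-T\alpha.$$
Given the outcomes, the $N$ sums are independent sums of $M$ signs, where $M$ is the number of outcomes different from $v_0$. ■

**Proof of the lower bound in Theorem 8.** Fix $b<B/2$, and take $L:=(4Sb^2T/g_N^2)^{1/3}$. For large $T$, Lemma 22 and the left side of (14) show that Lemma 20 applies.

We have $T\pi\sim TS/L\to\infty$, so $M/(T\pi)\to1$ in probability. Since $\mu_N\ge0$, it follows that $\mathbb E\mu_N(M)\ge(1-o(1))g_N\sqrt{TS/L}$. Then (15) is at least
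$$(1-o(1))\,bg_N\sqrt{\frac{TS}L}-(1+o(1))\frac{TSb^2}{2L^2}=\left(\frac12-\frac18-o(1)\right)g_N^2L.$$
Divide by $T^{1/3}$, let $T\to\infty$, and then let $b\uparrow B/2$. The last statement of the theorem follows from $g_N^2\sim2\ln N$. ■

**Proof of the lower bound in Theorem 10.** First let $K=0$, and take $b=B/5$. By (14) and Lemmata 20–22, for each $L\ge4S$ the expected regret is at least
$$c_1B\min\left\{\frac{TS}L,\sqrt{\frac{TS\ln N}L}\right\}-\frac{TSB^2}{L^2},$$
where $c_1>0$ is absolute. Put
$$L_0:=\left(\frac{SB^2T}{\ln N}\right)^{1/3},\qquad L_1:=\max\{S,L_0\},\qquad L:=\max\{4,2/c_1\}\,L_1.$$
The ratios of $TSB^2/L^2$ to $BTS/L$ and to $B\sqrt{TS\ln N/L}$ are $B/L$ and $(L_0/L)^{3/2}$. Both are at most $c_1/2$. The expected regret is therefore at least an absolute multiple of
$$B\min\left\{\frac{TS}{L_1},\sqrt{\frac{TS\ln N}{L_1}}\right\}.$$
If $L_1=S$, this equals $\min\{BT,B\sqrt{T\ln N}\}$. If $L_1=L_0$, it equals $\min\{L_0^2/B,L_0\}\ln N$, which is $(SB^2T\ln^2N)^{1/3}$ because $L_0\ge1\ge B$. In both cases it is at least $\Psi$.

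For general $K$, repeat the strategy independently on $K+1$ segments, each of length $\lfloor T/(K+1)\rfloor\ge T/(2K+2)$. Compare with the best expert on each segment. In any remaining trials, let all experts announce $p_0$; by (16), this adds a nonnegative expected regret. Summing the bounds for the segments gives $c\Psi$. ■

### A.4 Theorem 12 and Example 5

In the proof of Theorem 12, $\lambda$ is uniform on the probability vectors in $\mathbb R^{S+1}$. Thus
$$\mathbb E\lambda_i=\frac1{S+1},\qquad\mathbb E\lambda_i\lambda_j=\frac{1+I\{i=j\}}{(S+1)(S+2)}.$$

**Proof of the upper bound in Theorem 12.** In the notation of Lemma 18 with $a=0$, these moments give $\sigma^2\ge Q/(S+2)$. For the stated $\eta$ we have $\eta B\le1$, and the number $\rho$ in (6) satisfies $1/\rho=(S+2)(2+B)$. Hence $\Gamma\le0$ by (11). By (6) and (10), for any points $v_0,\dots,v_S\in\mathcal X$,
$$\sum_ew_e\,\mathbb E\exp\Big\{\sum_i\lambda_id_e(v_i)\Big\}\ge1.$$
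Suppose these points span a simplex $F$ of volume $|F|$, and let $h(v_j)=\min_ih(v_i)$. By concavity, $f_e\ge h(v_j)+\sum_i\lambda_id_e(v_i)$ on $F$. Therefore
$$|F|\exp\{h(v_j)\}\le\sum_ew_e\int_Fp_e.\tag{17}$$

Fix $\gamma>1$, and apply Lemma 15 to $g:=-\exp\{-\gamma h\}$. The function $(-\hat g)^{-1/\gamma}$ is unimodal and dominates $\exp\{h\}$, so it dominates $\exp\{\check h\}$. On a simplex $F$ of $P_k$,
$$(-g_k)^{-1/\gamma}=\Big(\sum_i\lambda_i\exp\{-\gamma h(v_i)\}\Big)^{-1/\gamma}\le\lambda_j^{-1/\gamma}\exp\{h(v_j)\}.$$
Integrate over $F$, use (17), sum over the simplices and let $k\to\infty$. This gives
$$\int_{\mathcal X}\exp\{\check h\}\le\mathbb E\lambda_0^{-1/\gamma}.$$
The right side tends to one as $\gamma\to\infty$. The regret bound follows from (3). ■

**Proof of the lower bound in Theorem 12.** Let $n:=S+1$ and $v:=S/n^2$. Fix $\epsilon>0$, small enough that $1/n+\epsilon<1$ and $b:=(S+2)\epsilon/v<B$. On $\Delta$, with barycentric coordinates $\lambda$, consider the $n$ log-densities
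$$b\lambda_j-\kappa-\ln|\Delta|\quad(j=0,\dots,S),\qquad\kappa:=\ln\mathbb E\exp\{b\lambda_0\}.$$
Any two differ by at most $b$, so Lemma 20 applies. Identify each expert with a word in $\{0,\dots,S\}^T$, whose $t$th letter is the index $j$ announced at trial $t$.

A uniformly random word agrees with a given word in at least $(1/n+\epsilon)T$ places with probability $P_T=\exp\{-T(D+o(1))\}$. Here $D$ is the relative entropy of Bernoulli$(1/n+\epsilon)$ with respect to Bernoulli$(1/n)$. Draw $N$ independent random words. The probability that some word has no such agreement with any of them is at most $n^T\exp\{-NP_T\}$. As $N\to\infty$, this is below one for a suitable $T=(1-o(1))D^{-1}\ln N$. We can therefore fix $N$ experts such that every word has this agreement with one of them.

On $\Delta$, a unimodal forecast is bounded below by its smallest value at a vertex. That value is thus at most $1/|\Delta|$, and nature chooses the corresponding vertex. The chosen vertices form a word, so the regret is at least
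$$T\left(b/n+b\epsilon-\kappa\right).$$
Hence the limit inferior in the theorem is at least $(b/n+b\epsilon-\kappa)/D$. As $\epsilon\to0$,
$$\kappa=\frac bn+\frac{b^2v}{2(S+2)}+O(\epsilon^3),\qquad D=\frac{\epsilon^2}{2v}+O(\epsilon^3),$$
and this ratio tends to $S+2$. ■

**Proof of the lower bound in Example 5.** Let $\ell$ be an affine map from $\mathcal X$ onto $[-1,1]$, and let $p_\theta\propto\exp\{-M\ell^2+\theta\ell\}$. Fix $b<B/2$. At each trial, each expert independently announces $p_b$ or $p_{-b}$ with equal probability. Independently, nature picks an outcome at which $\ell$ is a fair sign.

Every logarithmic pool equals $p_\theta$ for some $|\theta|\le b$. As $M\to\infty$, $\ln(p_\theta/p_0)=\theta\ell+o(1)$, uniformly in $x$ and $|\theta|\le b$. In particular, Condition 1 holds for large $M$. The forecaster's expected gain over $p_0$ tends to zero, while that of the best expert tends to $b\mu_N(T)$. Let $b\uparrow B/2$. ■
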